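# Reinforcement Learning in the continuous case from a vanishing fraction of the grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** To approximate within $\varepsilon$ the value function of a Lipschitz control problem in dimension $d$, model-based Reinforcement Learning (RL) samples the system at the $\varepsilon^{-d}$ vertices of a grid. We show that no deterministic choice of points does better, but that a random choice does. For deterministic dynamics that cannot come to rest, $\varepsilon^{-d+\alpha}$ exact samples or $\varepsilon^{-d-2+\alpha}$ noisy samples determine the value function uniformly, for some $\alpha>0$. No convexity is assumed.

The result follows from a general theorem on Dynamic Programming (DP). In any deterministic problem with $H$ stages and polynomially many states, the rewards of $H^{1-\beta}$ suitably random stages determine all optimal values within $H^{1-\beta}$, for some $\beta>0$.

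## 1 Introduction

Munos [Mun98] proved that an RL algorithm converges to the value function of a continuous control problem when its updates satisfy a "weak" contraction property. His model-based algorithm obtains this property from a model that is accurate at every vertex of a grid. His framework also allows variable resolution, an idea developed in [MM02]. This raises a question: *can any choice of resolution beat the full grid in the worst case, or must one learn the system in order to learn its value?*

Classical results point both ways. The value is an integral along a trajectory, and random sampling speeds up integration and the solution of differential equations [Nov88, Kac04]. It is also a maximum, and random sampling does not speed up Lipschitz maximization [Nov88]. Rust [Rus97] used randomization to beat the deterministic bound of [CT89], but he needs Lipschitz transition densities. Similarly, the continuous-time guarantees of [Mou26] rely on ellipticity. For general Lipschitz Markov decision processes, the optimal rate for policy learning is that of regression [MMPR24].

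We prove that **the value function is polynomially cheaper to learn than the system**, provided that the state has to keep moving. The algorithm uses a coarse resolution everywhere and a fine one on a sparse random family of hyperplanes. Up to factors $\varepsilon^{o(1)}$, the numbers of samples are:

| | exact samples | noisy samples |
|---|---|---|
| necessary for any fixed design (theorem 1) | $\varepsilon^{-d}$ | $\varepsilon^{-d-2}$ |
| sufficient for our random design (theorem 3) | $\varepsilon^{-d+\alpha}$ | $\varepsilon^{-d-2+\alpha}$ |

The difficulty is that an optimizer exploits whichever places were sampled. Earlier work overcomes this for particular dynamic programs: branching programs of constant width [New02], increasing subsequences [SS17], and edit distance [AKO10, MR26, Ope26]. Those results concern a fixed or slowly improving relative accuracy, or a large approximation factor. To change the exponent we need a polynomial saving at a *polynomially small* relative error. We obtain it for every staged graph of polynomial size (theorem 2).

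The proof borrows several devices: random budgets passed down a tree [AKO10], amplification of a small advantage by composition [Val84], the halving argument [Lit88], random hitting sets [UY91], and the correction of a coarse model by few fine samples [Hei98].

*Section 2* states the control problem and the lower bound. *Section 3* proves the general theorem and applies it to a model-based algorithm. The lemma that supplies the initial advantage is proved in *appendix A*.

## 2 The Control Problem

The state $x(t)$ belongs to the torus $\mathbb R^d/\mathbb Z^d$. The control $u(t)$ is measurable, with values in a finite set $U$ of at least two elements. For a discount factor $0<\gamma<1$, the dynamics and the *value function* are

$$\frac{d}{dt}x(t)=f(x(t),u(t)),\qquad V(x)=\sup_{u(.)}\int_0^\infty\gamma^t\,r(x(t),u(t))\,dt .$$

### 2.1 Dynamic Programming

For a probability vector $\pi$ on $U$, let $f(x,\pi)$ and $r(x,\pi)$ be the corresponding averages.

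**Hypotheses 1** The functions $f$ and $r$ are bounded by $M_f$ and $M_r$. They are Lipschitz in $x$, with constants $L_f<\ln\frac1\gamma$ and $L_r$.

**Hypothesis 2** For all $x$ and $\pi$, $|f(x,\pi)|\ge m_f$.

These constants are positive and known, with $m_f\le M_f$. Hypothesis 2 is the lower bound on the speed assumed in [Mun98], extended to mixtures of controls.

By Gronwall's lemma, $V$ is Lipschitz with constant $\Lambda=L_r/(\ln\frac1\gamma-L_f)$. It satisfies the DP principle, in which the time $h$ may depend on the control:

$$V(x)=\sup_{u(.)}\Big\{\int_0^h\gamma^t r(x(t),u(t))\,dt+\gamma^hV(x(h))\Big\}.\tag{1}$$

### 2.2 Fixed Designs

The functions $f$ and $r$ are unknown. An *exact sample* at $(x,u)$ returns $f(x,u)$ and $r(x,u)$. A *noisy sample* adds an independent standard Gaussian vector. An algorithm has *accuracy* $\varepsilon$ if, for every system satisfying the hypotheses, it returns $\widehat V$ with $\|\widehat V-V\|_\infty\le\varepsilon$ with probability at least $2/3$.

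**Theorem 1 : Cost of fixed designs.** *Let $\eta\in(0,1)$ and let $\varepsilon$ be small enough.*

*(i) A deterministic algorithm of accuracy $\varepsilon$, even an adaptive one, needs $c\,\varepsilon^{-d}$ exact samples, for a constant $c>0$.*

*(ii) If the sampling points are fixed in advance, or drawn independently from any distribution, accuracy $\varepsilon$ needs $\varepsilon^{-d-2+\eta}$ noisy samples.*

*Proof.* Divide the torus into cubes $Q$ of side $\delta$, a large constant times $\varepsilon$. Let $\chi$ map $U$ onto $\{-1,1\}$. Take $f=m_fe_1$ and, for $x\in Q$,

$$r(x,u)=\chi(u)\,\omega_Q\,L_r\,\mathrm{dist}(x,\partial Q),\qquad \omega_Q\in[-1,1].$$

On the axis of a row of cubes parallel to $e_1$, we have $V=\sum_Q c_Q|\omega_Q|$. The sum is over the row, and each $c_Q$ is of order $\delta^2$.

(i) Run the algorithm with $\omega=0$. If it takes fewer than $\delta^{-d}/2$ samples, some row has half of its cubes unsampled. Setting $\omega_Q=1$ on these cubes changes no sample, and changes $V$ by more than $2\varepsilon$.

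(ii) We match moments as in [LNS99]. Suppose there are $O(\delta^{-d-2+\eta})$ samples. Then half of the cubes of some row receive $O(\delta^{-2+\eta})$ samples each in expectation. By Chernoff's bound, the same holds for their actual counts with probability tending to 1. Set $\omega_Q=0$ on all other cubes.

Fix an integer $k\ge2/\eta$. Since $|\omega|$ is not a polynomial, the Hahn-Banach theorem gives two laws on $[-1,1]$ with the same first $k$ moments and different means of $|\omega|$. Draw the remaining $\omega_Q$ independently from one of these laws.

The samples in $Q$ reduce to one Gaussian variable of variance 1 and mean $s_Q\omega_Q$, where $s_Q=O(\delta^{\eta/2})$. Taylor expansion of the Gaussian density in $L^1$ bounds the total variation between the two experiments by $O(\delta^{-1+\eta(k+1)/2})+o(1)$, which tends to 0. In the two experiments, $V$ has fluctuations $O(\delta^{3/2})$ and means that differ by order $\delta$. Accuracy $\varepsilon$ would therefore distinguish them. ∎

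## 3 Reinforcement Learning

### 3.1 A General Theorem of Sampling

A *staged graph* of length $H$ has finite layers of vertices numbered $0,\dots,H$. The edges of *stage* $i$ go from layer $i-1$ to layer $i$. The graph is known. Each edge has a known real weight $a$ and a hidden weight $b\in[0,1]$. *Reading* a stage reveals $b$ on all its edges.

Let $T(x,y)$ be the largest weight $\sum(a+b)$ of a path from $x$ to $y$, or $-\infty$ if there is none. A path that attains it is a *geodesic*. Define $T_a$ in the same way from $a$ alone. A *table* is an estimate $L$ of $T$ which equals $-\infty$ wherever $T$ does. Such pairs are ignored in error bounds.

**Theorem 2 : DP from few stages.** *For every $C\ge1$ there is $\beta>0$ such that, for all large $H$, there is a random set of at most $H^{1-\beta}$ stages with the following property. For every staged graph of length $H$ with at most $H^C$ vertices, reading these stages gives a table $L$ such that, with probability at least $1-H^{-C}$,*

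$$|L(x,y)-T(x,y)|\le H^{1-\beta}\quad\text{for all }x,y.$$

*Remark.* Consider a language recognized by an oblivious read-once branching program of polynomial width. Theorem 2 estimates the Hamming distance from a word of length $H$ to this language within $H^{1-\beta}$, from $H^{1-\beta}$ nonadaptive queries.

If we read half of the stages and ignore the other hidden weights, we lose at most $H/2$. The following lemma improves slightly on this. In it, the vertices of each layer are numbered $1,2,\dots$

**Lemma 1 : Reading half of the stages.** *Fix $C_1$. For arbitrarily large $M$, there are $\rho=M^{-o(1)}$ and a random set $S$ of exactly $M/2$ stages with the following property. For every staged graph of length $M$, reading $S$ gives a table $L\le T_a+M$ between the first and last layers, such that:*

*(i) $L\le T$ everywhere, with probability at least $1-e^{-M^{1/10}}$;*

*(ii) for each fixed path $P$ whose vertex numbers satisfy $\sum_{i=0}^M\ln P_i\le C_1M\ln M$, with probability at least $1-e^{-M^{1/10}}$,*

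$$L(P_0,P_M)\ge \mathrm{weight}(P)-(\tfrac12-\rho)M .$$

We will collect this gain at each of about $\ln H$ scales, with $M$ a constant. The obstacle is that lemma 1 only handles paths through the first few vertices of each layer. We therefore keep track of the size of the *corridor*

$$E(x,y;D)=\{z:\ T(x,z)+T(z,y)\ge T(x,y)-D\}.$$

If corridors are not much smaller at the next scale down, a few random vertices represent them and the lemma applies. They cannot be much smaller at many scales, because the graph has polynomial size. The next statement makes this precise.

**Proposition 1 : Induction on scales.** *For every $A\ge1$ there are an integer $N$ and $\kappa>0$ with the following property. For each $j\ge0$ there are random thresholds $\theta_1,\dots,\theta_{N^j}>0$, independent of the graph, with*

$$\textstyle\mathbb E\sum_i1/\theta_i\le N^{j(1+\kappa/2)}.\tag{2}$$

*Let $1\le v\le W$, let $\varphi>0$ be a "budget", and define the allowance*

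$$\Delta=\Delta_j(W,v,\varphi)=\frac{N^j}{\varphi}\Big(\frac{Wv}{N^{Aj}}\Big)^{\kappa}.\tag{3}$$

*For every staged graph of length $N^j$ with at most $W$ vertices, reading the stages with $\theta_i\le\varphi$ gives a randomized table $L$ such that*

$$\mathbb P(X>\lambda\Delta)\le N^{-3}e^{-\lambda}\quad\text{for all }\lambda\ge0,\tag{4}$$

*for each of the following variables $X$, where $K$ depends only on $A$:*

*(a) the maximum of $(L-T)_+$ over all pairs of vertices;*

*(b) the maximum of $(T-L-\Delta)_+$ over the pairs of vertices of $P$, for any fixed geodesic $P$ whose ends $x,y$ satisfy $|E(x,y;K\Delta)|\le v$.*

*Proof of theorem 2.* Adding empty layers changes only constants, so suppose $H=N^j$. Take $W=v=H^C$, $A=2C+2$ and $\varphi=H^{-\kappa}$. Then $\Delta=H^{1-\kappa}$, and (b) applies to every geodesic.

By (2), the expected number of stages read is at most $H^{1-\kappa/2}$. Abandon a run that would read ten times more. For each pair, a run has error at most $\Delta$ with probability at least $0.9-2N^{-3}$. The entrywise median of $O(\ln H)$ independent runs proves the theorem with $\beta=\kappa/3$. ∎

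*Proof of proposition 1.* Take $M$ from lemma 1, very large in terms of $A$. The constant $C_1$ is fixed in (10) and depends only on $A$. Put

$$N=(2M+3)M^{11},\quad \sigma=M^{-3},\quad \kappa=M^{-3.1},\quad K=M^5,\quad g=\kappa\ln N .$$

The symbols $O$ and $o$ refer to $M\to\infty$, uniformly in $j,W,v,\varphi$ and the graph. We will use

$$\sigma^2+M^{-4}+M^7/N=o(g),\qquad g=o(\rho\sigma),\qquad \kappa M^2=o(1).$$

For $j=0$, take $\theta_1=1$. If $\varphi\ge1$, use $L=T$. Otherwise use $L=T_a$, whose error is at most $1\le\Delta$.

Assume the result for $j$. Write

$$\Delta'=\Delta_j(W,v,\varphi),\qquad \Delta=\Delta_{j+1}(W,v,\varphi)=e^{-Ag}N\Delta' .$$

**The thresholds :** Cut the stages into $N$ *windows* of length $N^j$. Group these into $2M+3$ equal segments, in the order

margin, gap 0, block 1, gap 1, …, block $M$, gap $M$, margin.

The *core* is everything except the margins. Draw the set $S$ of lemma 1. For a window $p$, let $\mu_p=1+\sigma$ in the blocks of $S$, $\mu_p=1-\sigma$ in the other blocks, and $\mu_p=1$ elsewhere. Then

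$$\textstyle\sum_p\mu_p=N,\qquad \sum_p1/\mu_p\le N/(1-\sigma^2).\tag{5}$$

Give each window two independent copies of the level-$j$ construction, called *main* and *scout*. Set

$$\theta_i=\min(\theta_i^{\rm main}/\mu_p,\ M^4\theta_i^{\rm scout}).$$

This multiplies $\mathbb E\sum1/\theta_i$ by at most $N(1+M^{-4})\le N^{1+\kappa/2}$, which proves (2). With budget $\varphi$, we can run the main copy of window $p$ at any budget up to $\mu_p\varphi$, and its scout at budget $M^{-4}\varphi$.

**A sufficient condition :** Call $Y$ *negligible* if, for constants $c,C>0$ independent of $M$,

$$\mathbb P(Y>CM^6\Delta'+\lambda\Delta)\le e^{-M^c(1+\lambda)}\quad\text{for all }\lambda\ge0 .$$

A sum of boundedly many negligible variables is negligible. So is a variable bounded by $O(\Delta)$ that vanishes outside an event of probability $e^{-M^c}$.

We will construct a table $L^*$ such that $\max(L^*-T)$ is negligible and, for each $P$ as in (b),

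$$\max_{x',y'\in P}(T-L^*)(x',y')\le(1-2Ag)N\Delta'+\text{negligible}.\tag{6}$$

Then $L=L^*-M^7\Delta'$ satisfies (4), because $\Delta\ge(1-Ag)N\Delta'$ and $M^7=o(gN)$.

**Concatenated tables :** Suppose each window is given a budget. In each window, take the maximum of the level-$j$ tables with parameters $(W,ve^{-t})$, over the integers $0\le t\le M^2$ with $ve^{-t}\ge1$. *Concatenate* these tables: for a pair $(x,y)$, maximize their sum over the vertices at the window boundaries between $x$ and $y$.

Suppose all allowances are at most $2\Delta'$, and a bounded number of budgets and geodesics have been fixed in each window. Let $X_p$ be the largest of the corresponding variables (a) and (b) in window $p$. There are fewer than $N$ of them, so (4) gives $\mathbb E\,e^{X_p/4\Delta'}\le1+N^{-2}$. Different windows use independent randomness, hence

$$\textstyle\mathbb P\big(\sum_pX_p>\lambda\Delta'\big)\le2e^{-\lambda/4}.\tag{7}$$

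Thus, up to a negligible term, a concatenated table is at most $T$ everywhere. Along the fixed geodesics, it loses at most the sum of their allowances. We apply (7) conditionally on all the randomness other than the copies in use. It also holds with $\Delta'$ replaced by any other common scale of the allowances.

Let $L^0$ be the concatenated table of the main copies, with budgets $\mu_p\varphi$. In each gap, draw $Q=\lceil e^{M^2}W/v\rceil$ independent uniform vertices, called *hubs* and numbered $1,\dots,Q$. We will define a table $\Gamma$ from the hubs $z$ of gap 0 to the hubs $z'$ of gap $M$, and set

$$L^*(x,y)=\max\Big\{L^0(x,y),\ \max_{z,z'}\big[L^0(x,z)+\Gamma(z,z')+L^0(z',y)\big]\Big\}.$$

For the upper bound on $L^*$, it suffices that $\max(\Gamma-T)$ be negligible.

**When $L^0$ is enough :** If $x',y'$ lie in this order on a path from $x$ to $y$ of weight at least $T(x,y)-D'$, then

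$$E(x',y';D)\subset E(x,y;D+D').\tag{8}$$

Fix $P$ as in (b). Let $E_p$ be the corridor of slack $2K\Delta'$ between the ends of the piece of $P$ in window $p$. By (8), $|E_p|\le v$. Let $t_p$ be the largest integer $t\le M^2$ with $|E_p|\le ve^{-t}$. The allowance of this piece in $L^0$ is $e^{-\kappa t_p}\Delta'/\mu_p$.

In particular, $L^0$ loses at most $2\Delta$ plus a negligible term on $P$. We may therefore discard events of probability $e^{-M^c}$ when proving (6).

A subpath of $P$ that does not span the core misses a whole margin. This saves a fraction $1/(2M+3)\gg g$ of the allowances, so (6) holds for such subpaths by (5). From now on, consider only subpaths that span the core.

If $\sum_{\rm core}t_p\ge4AN\ln N$, the allowances total at most $(1-(4-o(1))Ag)N\Delta'$, since $\kappa M^2=o(1)$. Again (6) holds.

**Rerouting through the hubs :** Suppose now that $\sum_{\rm core}t_p<4AN\ln N$. In gap $i$, choose a window $p_i$ with the smallest $t_p$. Then

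$$\textstyle\sum_{i=0}^Mt_{p_i}\le4A(2M+3)\ln N<M^2/2,$$

so $|E_{p_i}|>ve^{-t_{p_i}-1}$. Except with probability $(M+1)e^{-N}$, each $E_{p_i}$ contains a hub $z_i$ whose number satisfies

$$n_i\le N\,(W/v)\,e^{t_{p_i}+2}.\tag{9}$$

Let $\widetilde P$ be $P$ with its piece in each window $p_i$ replaced by two geodesics meeting at $z_i$. The weight lost is at most $2(M+1)K\Delta'$, which is negligible. So are the $M+1$ additional allowances.

Put $\Delta_s=2NM^4\Delta'$. Since $6\Delta_s+2(M+1)K\Delta'\le K\Delta$, (8) shows that every corridor of slack $6\Delta_s$ between vertices of $\widetilde P$ has at most $v$ vertices. Hence the induction hypothesis applies, with $t=0$, to every piece of $\widetilde P$ and every budget used below.

The definition of $\Gamma$ depends on the known ratio $W/v$.

**First case, $W/v\ge N^{4A}$ :** We use the scouts to shrink the graph. Let $L^s$ be their concatenated table. For each pair of hubs, put

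$$Z(z,z')=\{w:\ L^s(z,w)+L^s(w,z')\ge L^s(z,z')-3\Delta_s\}.$$

If this set contains $z,z'$ and has at most $v$ vertices, compute $\Gamma(z,z')$ like $L^0$, but in the subgraph it induces and with $W$ replaced by $v$. Otherwise put $\Gamma(z,z')=-\infty$. The scale of the allowances becomes

$$\Delta''=(v/W)^\kappa\Delta'\le e^{-4Ag}\Delta'.$$

These subgraphs are independent of the main copies. By (7) and a union bound over the $Q^2$ pairs, $\max(\Gamma-T)$ is at most $8\Delta''\ln Q$ plus a negligible term. This is negligible, since

$$\Delta''\ln Q\le\big(M^2+1+\ln(W/v)\big)(v/W)^\kappa\Delta'\le(M^2+1+1/\kappa)\Delta'.$$

To prove (6), replace the part of $\widetilde P$ from $z_0$ to $z_M$ by a geodesic $P'$. The weight does not decrease, so the corridor bounds remain valid. The scout allowances total at most $\Delta_s/2$. By (7), except with probability $2e^{-cN}$, we have $L^s\le T+\Delta_s$ everywhere and $L^s\ge T-\Delta_s$ along $P'$. Consequently

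$$P'\subset Z(z_0,z_M)\subset E(z_0,z_M;6\Delta_s).$$

The subgraph is therefore accepted, and $P'$ is one of its geodesics. All its corridors have at most $v$ vertices. All but $o(N)$ of the windows lie between $z_0$ and $z_M$, and their allowances are multiplied by at most $e^{-4Ag}$. With (5), this proves (6).

**Second case, $W/v<N^{4A}$ :** We apply lemma 1. Let $L^-$ and $L^+$ be the concatenated tables of the main copies with budget $\varphi$ in the gaps, and with budgets $(1-\sigma)\varphi$ and $(1+\sigma)\varphi$ respectively in all blocks. Their allowances for one block differ by

$$\Theta=M^{11}\Delta'\Big(\frac1{1-\sigma}-\frac1{1+\sigma}\Big).$$

Form a staged graph of length $M$ whose layer $i$ consists of the numbered hubs of gap $i$. Join hubs of consecutive gaps when $L^->-\infty$, with weights

$$a=L^-/\Theta,\qquad b=\min\{1,\ (L^+-L^-)_+/\Theta\}.$$

This weighted graph is independent of the random choices of lemma 1. Our budgets let us compute $a$ on every stage and $b$ on the stages of $S$. Let $\Gamma$ be $\Theta$ times the table given by the lemma.

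On each edge,

$$\min(L^+,L^-+\Theta)\le\Theta(a+b)\le\max(L^-,L^+).$$

By the second inequality, (7) and lemma 1(i), $\max(\Gamma-T)$ is negligible. Indeed, a failure of the lemma adds at most $M\Theta\le\Delta$.

By (9), the path $(z_0,\dots,z_M)$ satisfies

$$\textstyle\sum_i\ln n_i\le C_1M\ln M\tag{10}$$

with $C_1$ depending only on $A$. By the first inequality, its rescaled weight falls short of that of $\widetilde P$ between $z_0$ and $z_M$ by at most the allowances of $L^+$, up to a negligible term. Lemma 1(ii) adds a loss of $(\frac12-\rho)M\Theta$. The blocks therefore cost

$$\frac{M^{12}\Delta'}{1+\sigma}+\Big(\frac12-\rho\Big)M\Theta=\frac{M^{12}\Delta'}{1-\sigma^2}-\rho M\Theta,$$

and every other window costs $\Delta'$. Since $M\Theta\ge\sigma N\Delta'/2$, the total is at most $(1+2\sigma^2-\rho\sigma/2)N\Delta'$. As $g=o(\rho\sigma)$, this proves (6). ∎

### 3.2 A Model-Based Algorithm with Two Resolutions

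**Theorem 3 : Learning the value from a fraction of the grid.** *There is $\alpha>0$, depending only on $d$, with the following property. Under hypotheses 1 and 2, for small $\varepsilon$, accuracy $\varepsilon$ is achieved with*

$$\varepsilon^{-d+\alpha}\ \text{exact samples},\qquad\text{or}\qquad\varepsilon^{-d-2+\alpha}\ \text{noisy samples}.$$

*The sampling points are drawn before any sample is seen, and the probability of failure tends to 0 with $\varepsilon$. If $d\ge2$, an $\varepsilon$-optimal control from any given initial state is obtained within the same bounds, by $O(\ln\frac1\varepsilon)$ further rounds of sampling.*

*Proof.* We work in $\mathbb R^d$ with periodic data, inside a ball $B$ that contains all points within distance 2 of the unit cube. Let $\delta$ be a small constant times $\varepsilon$.

**The staged graphs :** By hypothesis 2, the convex set of velocities at any point is separated from 0. Hence there are a finite set of unit vectors and a radius $R\le1$ such that, for each $x$, one of these vectors $e$ satisfies

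$$e\cdot f(y,\pi)\ge m_f/2\quad\text{for all }\pi\text{ and all }|y-x|\le R.\tag{11}$$

We build one graph for each $e$. Its layer $i$ consists of the pairs $\xi=(y,t)$, where $y$ belongs to a lattice of step $\delta^2$ in $B\cap\{e\cdot y=i\delta\}$ and $t\in[0,1]\cap\delta^2\mathbb Z$.

Fix a large constant $C_0$. Join $\xi$ to $\xi'=(y',t')$ in the next layer if $|y'-y|\le C_0\delta$ and $h=t'-t\in[\delta/C_0,C_0\delta]$. Give this edge the weight $w=\max_\pi w_\pi$, where

$$w_\pi=\gamma^t\big[h\,r(y,\pi)-(\Lambda+1)D_\pi\big],\qquad D_\pi=|y'-y-hf(y,\pi)|.$$

The edges are thus known, and the unknown dynamics enters only through the weights.

Apply (1) to a control that uses the elements of $U$ with frequencies $\pi$. For every edge and every $\pi$, we get

$$\gamma^tV(y)\ge w_\pi+\gamma^tD_\pi+\gamma^{t'}V(y')-O(\delta^2).\tag{12}$$

Conversely, suppose (11) holds around $y$. Follow a $\delta^2$-optimal control until it reaches the next hyperplane, let $\pi$ be its frequencies, and round its final state and time to the lattice. This gives an edge with

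$$\gamma^tV(y)\le w+\gamma^{t'}V(y')+O(\delta^2).$$

Let $\xi_e(x)=(y,0)$ be a vertex with $y$ nearest to $x$, and put $n_0=\lfloor R/(2C_0\delta)\rfloor$. Paths of $n_0$ edges from this vertex stay within $R/2+O(\delta)$ of $x$, with $t\le1/2$. Summing the two inequalities gives

$$V(x)=\max_{e,\xi'}\big\{T_e(\xi_e(x),\xi')+\gamma^{t'}V(y')\big\}+O(\delta).\tag{13}$$

Here $T_e$ is the best path weight in the graph of $e$, and $\xi'$ lies $n_0$ layers after $\xi_e(x)$.

**The two models :** Cut each graph into $O(\delta^{-1/2})$ groups of $H=\lceil\delta^{-1/2}\rceil$ stages. A group has at most $H^{4d+2}$ vertices. Let $\beta<1$ be given by theorem 2 with $C=4d+2$, and put $\bar\delta=\delta^{1-\beta/2}$.

- The *coarse model* samples all controls on a grid of step $\bar\delta$.
- The *fine model* of a hyperplane samples all controls on a grid of step $\delta$ in that hyperplane.

Both are extended by nearest neighbours. With noise, each evaluation is an average of $O(\delta^{-2}\ln\frac1\delta)$ samples.

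For the analysis, imagine that the fine samples of all hyperplanes have been drawn in advance. With probability tending to 1, all averages are within $\delta$ of their means. Condition on such an outcome. The fine edge weights are then within $O(\delta^2)$ of $w$, and the coarse ones are within $C_2\bar\delta\delta$ of the fine ones, for a constant $C_2$.

After division by $2C_2\bar\delta\delta$, each fine weight is the sum of a known number and a hidden number in $[0,1]$. Reading a stage requires the fine model of a single hyperplane.

Apply theorem 2 in each group and concatenate the tables. With probability tending to 1, this gives tables $L_e$ with

$$|L_e-T_e|=O(\delta)+O\big(\delta^{-1/2}\,\bar\delta\delta\,H^{1-\beta}\big)=O(\delta).$$

The number of points actually sampled is

$$O(\bar\delta^{-d})+O\big(\delta^{-1/2}H^{1-\beta}\delta^{1-d}\big)=O(\delta^{-d+\beta/2}).$$

**The "weak" contraction property :** Starting from $V_0=0$, iterate

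$$V_{n+1}(x)=\max_{e,\xi'}\big\{L_e(\xi_e(x),\xi')+\gamma^{t'}V_n(y')\big\}.\tag{14}$$

This uses $V_n$ at finitely many points. Every reachable $\xi'$ has $t'\ge n_0\delta/C_0$, which is bounded below. So (13) gives, for a constant $\gamma'<1$,

$$\|V_{n+1}-V\|_\infty\le\gamma'\|V_n-V\|_\infty+O(\delta).$$

After $O(\ln\frac1\delta)$ iterations the error is $O(\delta)$. This proves the first claim with $\alpha=\beta/3$.

**The control :** From the current state $x$, take the maximizer of (14), together with the vertices at the group boundaries that attain $L_e$. Every path through these vertices stays in $O(\delta^{-1/2})$ balls of radius $O(\delta^{1/2})$. Sample the fine model at the $O(\delta^{-(d+1)/2})$ points of these balls. Choose the best such path for the fine weights, with a maximizing $\pi$ on each edge.

This path satisfies $\sum w_\pi+\gamma^{t'}V(y')\ge V(x)-O(\delta)$. By (12), $\sum D_\pi=O(\delta)$. Apply the controls with frequencies $\pi$ for the duration of each edge. By Gronwall's lemma, the true trajectory stays within $O(\delta)$ of the path, so it loses $O(\delta)$ in (1).

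Repeat this from the new state $O(\ln\frac1\delta)$ times, and then use any control. The discounted losses total $O(\delta)$. Finally, $(d+1)/2\le d-1/2$ when $d\ge2$. ∎

*Remark.* Hypothesis 2 cannot be dropped. If $f=0$, then $V=\max_ur/\ln\frac1\gamma$. Detecting a bump of height and width of order $\varepsilon$ at an unknown place takes order $\varepsilon^{-d}$ exact samples, even with randomization.

## 4 Conclusion

The "weak" contraction property does not require an accurate model at every vertex. For a system that keeps moving, a fine model on a polynomially small random fraction of the grid is enough. This beats every fixed design in the worst case.

The exponent $\alpha$ given by the proof is extremely small, and the algorithm is not meant for practical use. The optimal exponent remains open, as do the extensions to exit-time problems, to the case $L_f\ge\ln\frac1\gamma$, and to degenerate stochastic dynamics.

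## A Proof of Lemma 1

Round the known weights down to multiples of $1/M$. This lowers the weight of a path by at most 1, so we work with the rounded weights. In each layer, give vertex number $z$ the mass $\nu(z)=1/(z(z+1))$. Constants below depend only on $C_1$.

### A.1 The Estimator

Let $m$ be a large multiple of 6, and put $s=m^{2m}$ and $M=4s^2$. Then $\ln M$ is of order $m\ln m$. For a constant $C_3$ fixed in (17), put

$$h=C_3\ln m,\qquad\eta=e^{-2h}/60=M^{-o(1)}.$$

**The stages read :** Cut the stages into $s$ *zones* of length $4s$. Make the following choices independently in each zone.

1. Choose an interval $J$ of length $s$, with a uniform offset in $\{0,\dots,s-1\}$.
2. Choose $k$ uniformly in $\{0,\dots,m-1\}$, and put $\ell=m^k$. Cut $J$ into $n=s/(3\ell)$ *triples*, each made of three intervals of length $\ell$.
3. Order the triples uniformly at random, and choose $\tau$ uniformly in $\{0,\dots,n/2-1\}$. Read the first $\tau+q$ triples, where $q=\lceil\sqrt n\rceil$.
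4. Read further stages outside $J$, so that exactly $2s$ stages of the zone are read.

Note that $q\ge s^{1/4}$, $q/n\le\eta$ and $\tau+q\le2n/3$.

**Labels :** Let $z$ be a vertex in an interval $I$, and let a path $Q$ enter $I$ at $x'$ and leave it at $y'$. Say that $Q$ *carries $z$ on $I$* if

$$T_a(x',z)+T_a(z,y')\ge a(Q|_I).$$

A *label* consists of a set $F$ of triples and, for every triple $B$, two vertices $z_B,z'_B$ in its first and last thirds. A path *carries the label* if it carries each of these vertices on its third. A triple is *good* for the label if

$$T(z_B,z'_B)\ge T_a(z_B,z'_B)+\ell/2 .$$

This can be checked by reading $B$.

We define a measure $\mu$ on labels, of total mass at most 1, using only the known weights. Cut $J$ into *long intervals* of length $m\ell$. Guess a vertex at each of their boundaries according to $\nu$. For each long interval, with guessed ends $x',y'$, guess a number $D$ uniformly in $[0,s]\cap\frac1M\mathbb Z$. Its *candidates* are the vertices $z$ with

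$$T_a(x',z)+T_a(z,y')\ge T_a(x',y')-D.$$

In each first or last third, choose one of its first $\ell$ layers uniformly. Then choose a candidate of that layer with probability proportional to $\nu$. Choose $F$ uniformly among all sets of triples. Impossible choices are discarded.

**Shortcuts :** Let $x,y$ be vertices at the two ends of $J$, with masses at least $M^{-C_4}$ and $T_a(x,y)>-\infty$. The constant $C_4$ is fixed in A.3. Let $w$ be a multiple of $1/M$ in $[T_a(x,y)-s,\ T_a(x,y)]$. Define $\mathcal L_\tau$ as the set of labels such that:

- $|F|\le6\eta n$, and each of the first $\tau$ triples is good or belongs to $F$;
- the label is carried by some path $Q$ from $x$ to $y$ with $a(Q)\ge w$, on which the sum of $1-b$ over the first $\tau$ triples is at most $\eta s$.

These sets decrease with $\tau$, and $\mathcal L_\tau$ is determined by the first $\tau$ triples.

Suppose $\mu(\mathcal L_\tau)>0$. For each of the other $n-\tau$ triples, consider the probability that it is good under $\mu(\cdot\mid\mathcal L_\tau)$. Let $\phi$ be the mean of these probabilities, and $\widehat\phi$ their mean over the next $q$ triples. We can compute $\widehat\phi$. Add a *shortcut* from $x$ to $y$ of weight

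$$w+3\ell\tau-\eta s+\tfrac\ell2(n-\tau)(\widehat\phi-\eta).\tag{15}$$

The table $L$ is the best path weight when all shortcuts are allowed and $b$ is replaced by 0 on unread stages. We truncate it at $T_a+M$. Since $T\le T_a+M$, this does not affect (ii).

### A.2 The Upper Bound

Take a label of $\mathcal L_\tau$ and a path $Q$ as in its definition. In a good triple $B$, reroute $Q$ through $z_B$ and $z'_B$. Since $Q$ carries both vertices, the new weight on $B$ is at least $a(Q|_B)+\ell/2$.

Do this in all good triples after the first $\tau$, and average over the labels. We obtain

$$T(x,y)\ge w+3\ell\tau-\eta s+\tfrac\ell2(n-\tau)\phi .$$

Hoeffding's inequality for sampling without replacement [Hoe63] gives $\mathbb P(\widehat\phi>\phi+\eta)\le e^{-2q\eta^2}$. Here $q\eta^2\ge M^{1/8-o(1)}$, and there are $M^{O(1)}$ shortcuts. A union bound proves (i).

### A.3 The Gain

Fix $P$ as in (ii), and put $c_i=\ln(1/\nu(P_i))$. Then $\sum_ic_i=O(M\ln M)$.

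In a zone, let $G$ be the best estimated weight between the ends of $P$, minus the true weight of $P$, plus $2s$. Following $P$ shows that $G\ge0$.

At least half of the zones satisfy $\sum_{\rm zone}c_i=O(s\ln M)$. We show that in each of them

$$\mathbb E\min(G,2s)\ge\eta s/6.\tag{16}$$

**A favourable scale :** For $0\le k\le m$, partition $J$ into half-open intervals of length $m^k$. Let $N_k(i)$ be the set of vertices of layer $i$ that $P$ carries on the interval containing $i$. These sets contain $P_i$ and increase with $k$. Therefore

$$\sum_{k=0}^{m-1}\ln\frac{\nu(N_{k+1}(i))}{\nu(N_k(i))}\le c_i .$$

Moreover, each boundary of a long interval is uniform over $s$ layers of the zone, so its $c_i$ has mean $O(\ln M)$. By Markov's inequality, with probability at least $1/2$ the choice of $(J,k)$ satisfies all of the following:

- the vertices $x,y$ of $P$ at the ends of $J$ have masses at least $M^{-C_4}$;
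- the sum of $c_i$ over the boundaries of the $3n/m$ long intervals is $O(n\ln m)$;
- $\frac1\ell\sum_{i\in J}\ln\big(\nu(N_{k+1}(i))/\nu(N_k(i))\big)=O(n\ln m)$.

Fix such a choice. It suffices to show that the conditional mean of $\min(G,2s)$ is at least $\eta s/3$.

**Two easy cases :** If $T_a(x,y)>a(P|_J)+s$, use a best path for $a$ on $J$. Nothing is lost there, so $G$ is at least the number of unread stages of $J$. This is at least $s/3$. Assume from now on that $T_a(x,y)\le a(P|_J)+s$.

For a triple $B$ on which $P$ runs from $x'$ to $y'$, define its *defect*

$$\zeta_B=\big[T_a(x',y')-a(P|_B)\big]+\sum_{P|_B}(1-b).$$

Both terms are nonnegative, and $\sum_B\zeta_B\le2s$. Using best paths for $a$ in the unread triples gives $G\ge\sum_{B\text{ unread}}\zeta_B$. Each triple is unread with probability at least $1/3$. So we are done if $\sum_B\zeta_B\ge\eta s$.

**Many labels survive :** Suppose $\sum_B\zeta_B<\eta s$. The set $F^*$ of triples with $\zeta_B>\ell/2$ has at most $6\eta n$ elements.

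Consider a label carried by $P$, with $F=F^*$. In a triple $B$ with ends $x',y'$, go from $x'$ to $y'$ through $z_B$, the middle third of $P$, and $z'_B$. This shows that

$$T_a(x',z_B)+T(z_B,z'_B)+T_a(z'_B,y')\ge a(P|_B)+\ell-\sum_{P|_B}(1-b).$$

With $T_a(z_B,z'_B)$ in place of $T(z_B,z'_B)$, the left side is at most $T_a(x',y')$. Subtracting gives

$$T(z_B,z'_B)-T_a(z_B,z'_B)\ge\ell-\zeta_B.$$

Thus every triple outside $F^*$ is good. For $w=a(P|_J)$, the label belongs to every $\mathcal L_\tau$.

We now bound the $\mu$-mass of these labels. The probability of guessing the vertices of $P$ at all long boundaries is $e^{-O(n\ln m)}$. So is the probability $(sM+1)^{-3n/m}$ of guessing, on each long interval, the difference $D$ between $T_a$ and the known weight of $P$.

After these guesses, the candidates of layer $i$ are exactly $N_{k+1}(i)$. In a third $I$, the chosen vertex is carried by $P$ with probability

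$$\frac1\ell\sum_{i\in I}\frac{\nu(N_k(i))}{\nu(N_{k+1}(i))}\ge\exp\Big(-\frac1\ell\sum_{i\in I}\ln\frac{\nu(N_{k+1}(i))}{\nu(N_k(i))}\Big).$$

Finally, $F=F^*$ has probability $2^{-n}$. Multiplying these bounds, we get for a suitable $C_3$, every order of the triples and every $\tau$,

$$\mu(\mathcal L_\tau)\ge e^{-C_3n\ln m}=e^{-hn}.\tag{17}$$

**The surviving labels predict :** By (17), the $n/2$ ratios $\mu(\mathcal L_{\tau+1})/\mu(\mathcal L_\tau)$ have product at least $e^{-hn}$. Their mean is therefore at least $e^{-2h}$.

A label survives the next triple only if that triple is good or lies in $F$. The next triple is uniform among at least $n/2$ remaining ones. Hence

$$\mathbb E\,\widehat\phi=\mathbb E\,\phi\ge e^{-2h}-12\eta=48\eta .$$

Use the shortcut (15) on $J$, and follow $P$ elsewhere in the zone. The true weight of $P|_J$ is at most $w+s$, and $s+3\ell(\tau+q)$ stages outside $J$ are unread. So

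$$G\ge\tfrac\ell2(n-\tau)(\widehat\phi-\eta)-\eta s-3\ell q\ge\frac{s}{12}\widehat\phi-3\eta s .$$

The last expression is less than $2s$ and has mean at least $\eta s$. This proves (16).

**Summing over the zones :** The $s$ variables $\min(G,2s)$ are independent, lie in $[0,2s]$, and have total mean at least $\eta s^2/12$. By Hoeffding's inequality, their sum is at least $\eta s^2/24=\eta M/96$, except with probability $e^{-\eta^2s/1152}$. Allowing for the initial rounding, (ii) holds with $\rho=\eta/100$. ∎
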